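# Average-case hardness of the planar $p$-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $p$-center problem (pCP), $p$ facilities must be chosen from a set of locations so that the largest distance from a customer to its nearest facility is as small as possible. Exact algorithms now solve planar instances with hundreds of thousands of points when $p$ is very small, but they slow down sharply as $p$ grows. The known complexity lower bounds use carefully placed points. They leave open whether stronger relaxations could make typical instances easy.

We show that the pCP is hard already for $n$ independent, uniformly distributed points. The points are drawn from an explicit polygon in the plane, or from a fixed rectangle with periodic boundary. Assuming the planted clique hypothesis for all constant edge probabilities, no exact algorithm solves these instances in polynomial time with probability bounded away from zero. This holds for values of $p$ from order $\log^2 n$ up to $n^{1/3-\gamma}$, and even if the optimal value only has to be certified up to a constant multiple of the typical distance between neighboring points. Under the strong form of the hypothesis, the worst-case running time $n^{O(\sqrt p)}$ is optimal on random instances with $p=\Theta(\log^2 n)$.

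The hardness is caused by rows of the hexagonal circle covering that can slide past each other. We also give a nearby polygon in which the rows cannot slide, and whose random instances are solved in near-linear time for fixed $p$.

## 1 Introduction

An instance of the *(vertex) $p$-center problem* (pCP) consists of a set $I$ of customers, a set $J$ of potential facility locations, distances $d_{ij}$ and an integer $p$. The goal is to find a set $S\subseteq J$ with $|S|=p$ that attains
$$z^*=\min_{S\subseteq J,\ |S|=p}\ \max_{i\in I}\ \min_{j\in S}d_{ij}.$$
In the large benchmark instances, $I=J=V$ is a set of $n$ points in the plane, distances are Euclidean, and $p$ is much smaller than $n$. We then write $z^*(V)$ for the optimal value.

The best exact algorithms consider a small subset of the customers and enlarge it when necessary. Contardo et al. (2019) do this in a sequence of set cover problems. Gaar and Sinnl (2022) do it in a single branch-and-cut (B&C) tree, with cuts that are lifted by the current lower bound. Their algorithm solves an instance with $n=744710$ and $p=3$ in under five minutes. According to their tables, however, neither algorithm solves an instance with $n=3038$ and $p=25$ within its time limit.

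Gaar and Sinnl (2022) propose to look for further valid inequalities, and for instance characteristics that favor a particular approach. Behind both proposals lies a more basic question. Can *any* exact algorithm scale well in both $n$ and $p$ on typical planar instances? Worst-case results do not answer this. A dense random sample closely resembles the region it is drawn from, so one could hope that it is easy whenever the best covering of that region is known.

### 1.1 Contribution and outline

We answer the question negatively, under a standard hypothesis of average-case complexity. Our instances consist of $n$ independent uniform points in a region whose optimal covering is the hexagonal one. The results are as follows.

- We give an unconditional reduction that turns a random graph into a uniformly random point set. A clique of size $\Theta(\sqrt p)$ turns into a solution of the pCP that is better than the typical optimum (Theorem 11 and Corollary 12).
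- Under the planted clique hypothesis, no polynomial-time algorithm computes a valid lower bound that matches $z^*$ on these instances up to the typical distance between neighboring points. Under the strong hypothesis and for $p=\Theta(\log^2n)$, time $n^{o(\sqrt p)}$ does not suffice either (Theorem 13). This is our main result. It covers all formulations, cuts, branching rules and preprocessing routines.
- For fixed $p$, certifying $z^*$ is at least as hard as certifying that a sparse random graph has no clique of size $\Theta(\sqrt p)$ (Theorem 14).
- Without any hypothesis, a subset of customers that proves optimality has size $\Omega((n/(p\log n))^{1/4})$ (Theorem 15).
- After a small change of the boundary of the region, random instances are solvable in time $n(\log n)^{O(p)}$ for fixed $p$ (Theorem 17).

The reduction rests on two facts. First, the rows of the hexagonal covering can slide along themselves without changing the covering radius to first order. The positions of two crossing rows determine a small patch of the point set, which acts as one entry of an adjacency matrix. Second, there are so few other ways to deform the covering that a random instance cannot profit much from its gaps.

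Section 2 introduces the random models. Section 3 proves the second fact and Section 4 the first. Section 5 contains the reduction and its consequences, Section 6 treats the easy region, and Section 7 concludes.

### 1.2 Literature review

Exact algorithms that work with subsets of the customers were developed by Chen and Chen (2009), Contardo et al. (2019), Gaar and Sinnl (2022) and Ales et al. (2024). Gaar and Sinnl (2022) prove that their lifted cuts reach the fractional set cover bound of Elloumi et al. (2004).

In the plane, the pCP can be solved in time $n^{O(\sqrt p)}$ (Agarwal and Procopiuc, 2002; see also Marx and Pilipczuk, 2015). Under the exponential time hypothesis, time $f(p)n^{o(\sqrt p)}$ is impossible in the worst case. See Chitnis and Saurabh (2022), and Blank et al. (2026) for the continuous variant. Encoding a clique problem in the crossings of rows and columns is a standard device in such proofs (Marx, 2005). There, the reduction is free to place the points. We need this structure to be present in a uniform sample.

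For random planar points, Zemel (1985) gives asymptotically optimal heuristics for center and median problems. The lower bounds on running time that we know of for such points concern restricted classes of algorithms. Examples are LP-based branch-and-bound for the $p$-median problem (Ahn et al., 1988) and branch-and-bound with scalefree heuristics for the traveling salesman problem (Frieze and Pegden, 2016). We are not aware of an earlier hardness result for a location problem on uniformly random planar points that applies to all exact algorithms.

Reductions between certification problems on random inputs were used by Feige (2002) and, starting from planted clique, by Wang et al. (2016). We follow their general scheme. The optimality of the hexagonal covering is due to Kershner (1939), and our Lemma 4 is a stability version of the classical triangulation argument (Fejes Tóth, 1953). The sliding rows are analogous to the zero modes of isostatic lattices in physics (Souslov et al., 2009).

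## 2 Random instances of the $p$-center problem

We define the random instances in Section 2.1. The algorithms and the hypothesis are specified in Section 2.2.

We write $B(x,r)$ for a closed disk and $[M]=\{1,\dots,M\}$. A set $S$ *covers $U$ with radius $r$* if every point of $U$ is within distance $r$ of $S$. Logarithms are natural, and *w.h.p.* means with probability tending to one as $n\to\infty$. Unless stated otherwise, all constants are absolute.

### 2.1 Two random models

Let
$$e_1=\Big(\tfrac{\sqrt3}{2},\tfrac32\Big),\qquad e_2=\Big(-\tfrac{\sqrt3}{2},\tfrac32\Big),\qquad w=(0,1).$$
The *sites* are the points $s_{ij}=ie_1+je_2$ with $i,j\in\mathbb Z+\frac12$. Equivalently, they are the points $(\frac{\sqrt3}2k,\frac32l)$ with integers $k,l$ of odd sum. They are the vertices of a tiling by equilateral triangles of side $\sqrt3$, circumradius $1$ and area $A_0=3\sqrt3/4$. The circumcenters are the points $s_{ij}\pm w$. The unit disks around the sites form the hexagonal covering of the plane.

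For an integer $L\ge2$ let $R_L=[0,\sqrt3L]\times[0,3L]$. This rectangle contains $2L(L+1)$ sites. Of these, $4L$ lie on its boundary and none is a corner. For a boundary site $s$ let $\nu_s$ be the outer unit normal. The *spike* at $s$ is the triangle with apex $s+\nu_s$ whose base is the boundary segment of length $1/5$ centered at $s$.

- In the **planar model**, the region $\Omega$ is the polygon formed by $R_L$ and its $4L$ spikes, and $p=2L(L+1)$. Distances are Euclidean.
- In the **periodic model**, $\Omega$ is the flat torus $\mathbb T_L=\mathbb R^2/(2\sqrt3L\,\mathbb Z\times6L\,\mathbb Z)$, and $p=8L^2$. Up to scaling, this is the $1\times\sqrt3$ rectangle with periodic boundary for every $L$.

In both models $p$ is the number of sites in $\Omega$. The *random instance* has $I=J=V$, where $V$ consists of $n$ independent uniform points of $\Omega$. The typical distance between neighboring points is
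$$\delta=\sqrt{\operatorname{area}(\Omega)/n}=\Theta\big(\sqrt{p/n}\big).$$
We allow $L$ to depend on $n$ and assume throughout that
$$p^3\log n=o(n).\tag{1}$$
We put $\varepsilon=C_0\delta\sqrt{\log n}$ for a sufficiently large constant $C_0\geq 1$. Then (1) says that $L^2\varepsilon\to0$. We call $V$ *dense* if it covers $\Omega$ with radius $\varepsilon$.

**Lemma 1.** *The random instance is dense w.h.p.*

*Proof.* There is a constant $c>0$ with $\operatorname{area}(B(x,t)\cap\Omega)\ge ct^2$ for all $x\in\Omega$ and $t\le1$. Hence a maximal $\varepsilon/2$-separated subset of $\Omega$ has $O(n)$ points, and it covers $\Omega$ with radius $\varepsilon/2$. The disk of radius $\varepsilon/2$ around any one of these points misses $V$ with probability at most $\exp(-c\varepsilon^2/(4\delta^2))\le n^{-2}$. A union bound finishes the proof. ∎

### 2.2 Bounding algorithms and the planted clique hypothesis

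**Definition 2.** A *bounding algorithm* is an algorithm that returns, for every instance $(V,p)$, a number $LB\le z^*(V)$. It *certifies an instance up to $\eta$ in time $\tau$* if it stops within $\tau$ steps and $LB\ge z^*(V)-\eta$.

The algorithm may be randomized, as long as its bound is always valid. Every exact algorithm is a bounding algorithm. So is an algorithm that solves a relaxation, a B&C that is stopped at a time limit, and an exact algorithm applied to rounded-down distances.

Time bounds are assumed to be time-constructible. Coordinates are passed to algorithms with precision $n^{-10}$. This changes $z^*$ by $o(\delta)$, and our tests have a margin of at least $\delta$, so we ignore it from now on.

Let $G(m,q)$ be the random graph on $m$ vertices with edge probability $q$. Let $G(m,q,\kappa)$ be obtained from it by adding all edges inside a uniformly random set of $\kappa$ vertices.

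**Hypothesis 3 (planted clique).** For all constants $q\in(0,\frac12]$ and $\gamma\in(0,\frac12)$ and every randomized polynomial-time test, the difference between its acceptance probabilities on $G(m,q)$ and on $G(m,q,\lceil m^{1/2-\gamma}\rceil)$ tends to zero. The *strong* hypothesis asserts the same for tests with running time $m^{o(\log m)}$.

The polynomial-time version is Hypothesis 1 of Hajek et al. (2015), who also use it for every constant $q$. A strong version for $q=\frac12$ was put forward by Manurangsi et al. (2021).

## 3 A lower bound on the optimal value

The largest empty disks of a random instance have radius of order $\delta\sqrt{\log n}$, so an easy argument gives $z^*\ge1-O(\delta\sqrt{\log n})$. In this section we remove the factor $\sqrt{\log n}$ when $L\geq\log n$. This is what later allows a constant edge probability. Section 3.1 describes almost optimal coverings of the torus, Section 3.2 counts them, and Section 3.3 derives the bound.

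In both models we write $P=8L^2$, so that $\operatorname{area}(\mathbb T_L)=2PA_0$.

### 3.1 Almost optimal coverings of the torus

For each finite nonempty $Z\subset\mathbb T_L$ we fix a periodic Delaunay triangulation of its lift to the plane. Summing angles shows that it has $2|Z|$ triangles per period. For a triangle $T$ with angles $\alpha_1,\alpha_2,\alpha_3$, let $A_T$ be its area, $r_T$ its circumradius, and $\sigma_T=\sum_k(\alpha_k-\pi/3)^2$. The open circumdisk of $T$ contains no point of $Z$. Thus $r_T\le r$ whenever $Z$ covers $\mathbb T_L$ with radius $r$.

The second derivative of $\log\sin$ is at most $-1$ on $(0,\pi)$, and the angles sum to $\pi$. Hence
$$A_T=2r_T^2\sin\alpha_1\sin\alpha_2\sin\alpha_3\le A_0\,r_T^2\,e^{-\sigma_T/2}.\tag{2}$$
We put $D(Z)=\sum_T|A_T-A_0|$.

**Lemma 4.** *Let $Z\subset\mathbb T_L$ with $|Z|\le P$ cover $\mathbb T_L$ with radius $1+\eta$, where $\eta\geq0$ and $P\eta\to0$. Then eventually*
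$$|Z|=P,\qquad D(Z)=O(P\eta),\qquad\sum_T\sigma_T=O(P\eta).$$
*Moreover, all edges of the triangulation have length $\sqrt3+o(1)$, every vertex has six neighbors, and any two points of $Z$ have distance at least $\sqrt3-o(1)$.*

*Proof.* Summing (2) gives $2PA_0\le2|Z|A_0(1+\eta)^2$. So $|Z|\ge P-2P\eta>P-1$, and there are $2P$ triangles. The numbers $A_0(1+\eta)^2-A_T$ are nonnegative and sum to $O(P\eta)$, which bounds $D(Z)$. By (2), each of them is at least $A_0(1-e^{-\sigma_T/2})$. Since $\sigma_T$ is bounded, this bounds $\sum_T\sigma_T$.

It follows that every triangle has area $A_0+o(1)$ and angles $\pi/3+o(1)$. This gives the edge lengths and the degrees. The last claim holds because every point is joined to its nearest neighbor in a Delaunay triangulation. ∎

We will twice use that a point is determined by the areas of two adjacent triangles.

**Observation 5.** *Let the segments $u_2u_1$ and $u_2u_3$ have length $\sqrt3+o(1)$ and enclose an angle of $120^\circ+o(1)$. If the signed areas of $uu_1u_2$ and $uu_2u_3$ are known up to $\eta$, then $u$ is confined to a set of diameter $O(\eta)$.*

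*Proof.* Both areas are affine functions of $u$. Their gradients have length $\sqrt3/2+o(1)$ and are perpendicular to the two segments. ∎

### 3.2 Counting almost optimal coverings

Let $g=\lceil3L/\delta\rceil$, and let $\Gamma\subset\mathbb T_L$ be the grid $\frac{\sqrt3L}{g}\mathbb Z\times\frac{3L}{g}\mathbb Z$. It has $O(n)$ points, has mesh $\Theta(\delta)$, and covers the torus with radius $\delta$. We call $Z\subseteq\Gamma$ *admissible* if $|Z|\le P$ and $Z$ covers $\mathbb T_L$ with radius $1+2\varepsilon$. By (1), Lemma 4 applies to all admissible sets.

**Lemma 6.** *There is a constant $C_1$ such that, for large $n$ and every integer $t\ge1$, at most $(C_1t)^{2P}n^{C_1L}$ admissible sets satisfy $D(Z)\le tP\delta$.*

*Proof.* We identify the torus with a fundamental rectangle $Q$. Let $Z$ be admissible and let $\theta$ be a unit vector. Call $u\in Z$ *regular* if it has distance more than $2$ from the boundary of $Q$ and has three consecutive neighbors $u_1,u_2,u_3$, listed counterclockwise, with $\langle u_k,\theta\rangle<\langle u,\theta\rangle$.

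We first show that for some $\theta$ only $O(L)$ points are not regular. As the points of $Z$ are separated, $O(L)$ of them are within distance $2$ of the boundary. Let $u$ be any other point. Its six neighbors form three opposite pairs. If the line through $u$ orthogonal to $\theta$ strictly separates each pair, then $u$ is regular.

Choose $\theta$ uniformly at random. A pair is not separated with probability $|\phi-\pi|/\pi$, where $\phi$ is the sum of the three angles at $u$ between its two members. Hence the expected number of points with an unseparated pair is at most
$$\frac3\pi\sum_T\sum_k|\alpha_k-\pi/3|\le\frac3\pi\Big(6P\sum_T\sigma_T\Big)^{1/2}=o(L).$$
We fix a $\theta$ for which this number is at most its expectation.

Next we encode $Z$. Partition $Q$ once and for all into $O(P)$ congruent rectangular cells with side lengths between $1/20$ and $1/10$. Each cell contains at most one point of $Z$. The code has three parts.

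1. We record which cells are occupied, which of their points are regular, and for each regular point the cells of $u_1,u_2,u_3$. Edges have bounded length, so there are $2^{O(P)}$ possibilities.
2. We record the exact position of each point that is not regular. There are $n^{O(L)}$ possibilities.
3. For each regular $u$ we record $\lfloor(A_T-A_0)/\delta\rfloor$ for $T=uu_1u_2$ and $T=uu_2u_3$.

In part 3, the point $u$ is the unique highest vertex of $T$ in direction $\theta$, so no triangle is used twice. The recorded integers therefore have absolute values summing to at most $tP+2P\le3tP$. There are at most $2P$ of them, so part 3 has at most
$$2^{2P}\binom{3tP+2P}{2P}\le(5et)^{2P}$$
possibilities.

It remains to bound the number of sets with a given code. The pointers in part 1 form an acyclic digraph, because they decrease $\langle\cdot,\theta\rangle$. So the code determines an order in which every regular $u$ comes after its $u_1,u_2,u_3$. Once these three are known, Observation 5 leaves $O(1)$ points of $\Gamma$ for $u$. Thus $2^{O(P)}$ sets share a code. ∎

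In other words, only $O(L)=O(\sqrt p)$ of the points contribute a factor that depends on $n$.

### 3.3 The optimal value of a random instance

The *mirrors* are the lines $x_1\in\sqrt3L\,\mathbb Z$ and $x_2\in3L\,\mathbb Z$. They divide $\mathbb T_L$ into four reflected copies of $R_L$. In the planar model let $\tilde V\subset\mathbb T_L$ be the union of the four copies of $V\cap R_L$. In the periodic model let $\tilde V=V$. The next lemma shows the purpose of the spikes: they force $4L$ facilities onto the mirrors.

**Lemma 7.** *Let $n$ be large and $V$ be dense. Let $S\subseteq V$ with $|S|=p$ cover $V$ with radius $r_0\le1$, and put $r=r_0+\delta$. Then there is a set $Z\subseteq\Gamma$ with $|Z|\le P$ such that*

*(a) $Z$ covers $\mathbb T_L$ with radius $r+2\varepsilon$, and*

*(b) every point of $\tilde V$ at distance more than $2$ from the mirrors is within distance $r$ of $Z$.*

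*Proof.* Since $V$ is dense, $S$ covers $\Omega$ with radius $r_0+\varepsilon$. In the periodic model it suffices to round $S$ to $\Gamma$.

In the planar model, choose for each boundary site $s$ a facility $f_s\in S$ within distance $1+\varepsilon$ of the apex $s+\nu_s$. All other spikes have distance more than $3/2$ from this apex. So either $f_s$ lies in the spike at $s$, or it lies in $R_L$, within $\varepsilon$ of the side containing $s$ and within $o(1)$ of $s$. In particular, the $4L$ facilities $f_s$ are distinct.

Replace each $f_s$ by its orthogonal projection onto that side, and every other facility by its nearest point in $R_L$. The nearest-point map onto a convex set does not increase distances to points of the set. Hence distances to points of $R_L$ can only grow for those $f_s$ that were inside $R_L$, and then by at most $\varepsilon$. These facilities served no customer at distance more than $2$ from the boundary.

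Now round to $\Gamma\cap R_L$, keeping boundary points on the boundary, and let $Z$ consist of all mirror images. Then (a) and (b) hold. A boundary point has at most two images in $\mathbb T_L$, so $|Z|\le4(p-4L)+2\cdot4L=P$. ∎

Summing (2) for this $Z$ gives $r+2\varepsilon\ge1$. Conversely, the sites in $\Omega$ cover $\Omega$ with radius $1$, and each has a point of $V$ within distance $\varepsilon$. Therefore
$$1-3\varepsilon\le z^*(V)\le1+\varepsilon\qquad\text{for every dense }V.\tag{3}$$
Lemma 6 allows us to improve the lower bound.

**Theorem 8.** *There is a constant $C_2\geq 1$ such that in both models w.h.p.*
$$z^*(V)>1-K_0\delta,\qquad\text{where }K_0=C_2\sqrt{1+\frac{\log n}{L}}.$$

*Proof.* Put $r=1-(K_0-1)\delta$, and note that $0<r\le1$ for large $n$. Suppose that $V$ is dense and $z^*(V)\le1-K_0\delta$. Then Lemma 7 gives an admissible set $Z$ with (a) and (b). We bound the probability that such a set exists.

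Fix an admissible $Z$ with (a). For each triangle let $h_T=\max\{r_T-r,0\}\le2\varepsilon$, and let
$$H=H(Z)=\frac1{2P\delta}\sum_Th_T.$$
By (2) we have $A_T\le A_0(r+h_T)^2\le A_0(r^2+3h_T)$. Summing over $T$ gives $1\le r^2+3\delta H$. The same inequality gives $A_T-A_0\le3A_0h_T$, and the numbers $A_T-A_0$ sum to zero. Hence
$$H\ge\frac{K_0-1}{3}\qquad\text{and}\qquad D(Z)\le6A_0\sum_Th_T\le16HP\delta.\tag{4}$$

Every point of the open disk of radius $h_T$ around the circumcenter of $T$ has distance more than $r$ from $Z$. By Lemma 4 this disk lies inside $T$, so the disks are disjoint. Let $U$ be the union of those whose centers have distance more than $3$ from the mirrors. This omits $O(L)$ disks, so the Cauchy–Schwarz inequality yields
$$\operatorname{area}(U)\ge2\pi PH^2\delta^2-O(L\varepsilon^2).$$

Property (b) implies $U\cap\tilde V=\emptyset$. In both models this means that $V$ misses a fixed subset of $\Omega$ of area at least $\operatorname{area}(U)/4$. The probability of this event is at most
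$$\exp\Big(-\frac{\operatorname{area}(U)}{4\delta^2}\Big)\le e^{-PH^2}n^{O(L)}.$$

We group the sets $Z$ by $t=\lfloor H\rfloor$ and put $t_0=\lfloor(K_0-1)/3\rfloor$. By (4) and Lemma 6, the total probability is at most
$$n^{O(L)}\sum_{t\ge t_0}\big(16C_1(t+1)\big)^{2P}e^{-Pt^2}.$$
The implied constant does not depend on $C_2$. If $C_2$ is large, the sum is at most $2e^{-Pt_0^2/2}$, and $Pt_0^2\ge PK_0^2/16\ge\frac12C_2^2L\log n$. For large enough $C_2$ the total is thus at most $1/n$. Lemma 1 finishes the proof. ∎

## 4 Sliding the hexagonal covering

We now construct a large family of potential solutions. Section 4.1 shows that rows can slide by about $\sqrt\rho$ at a cost of only $O(\rho)$. Section 4.2 turns such slides into solutions of the pCP. Throughout this section $0<\rho\le10^{-4}$.

### 4.1 Sliding the rows

Let $(a_i)_{i\in\mathbb Z+1/2}$ be real numbers with $|a_i|\le\sqrt\rho$. For the site $s=s_{ij}$ define
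$$c_s=c_{ij}=(i+a_j)e_1+(j+a_i)e_2.$$
So each row in direction $e_1$ and each row in direction $e_2$ is moved along itself. Note that $\|c_s-s\|\le3\sqrt\rho$.

**Lemma 9.** *Every point of the plane is within distance $1-10\rho$ of some $c_s$, or within distance $64\rho$ of some $c_s+w$ or $c_s-w$.*

*Proof.* Extend $s\mapsto c_s$ affinely to each triangle of the tiling. The resulting map is continuous and has bounded distance from the identity, so it is onto by Brouwer's fixed point theorem. Hence any point $x$ lies in a triangle $c_{ij}c_{i+1,j}c_{i,j+1}$ or $c_{ij}c_{i-1,j}c_{i,j-1}$. We treat the first case with $o=c_{ij}+w$. The second is symmetric, with $o=c_{ij}-w$.

The vectors from $o$ to the three vertices are
$$-w,\qquad(e_1-w)+(a_{i+1}-a_i)e_2,\qquad(e_2-w)+(a_{j+1}-a_j)e_1.$$
Here $-w$, $e_1-w$ and $e_2-w$ are unit vectors at mutual angles of $120^\circ$. Moreover, $e_1-w\perp e_2$ and $e_2-w\perp e_1$. So each of the three vectors has squared length in $[1,1+12\rho]$, and its direction differs from the unperturbed one by at most $2^\circ$.

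Suppose that $x$ has distance more than $1-10\rho$ from all three vertices, and let $t=\|x-o\|$. With the barycentric coordinates $\lambda_c$ of $x$ we get
$$1-20\rho<\sum_c\lambda_c\|x-c\|^2=\sum_c\lambda_c\|o-c\|^2-t^2\le1+12\rho-t^2,$$
so $t<1/10$. For some vertex $c$, the angle between $x-o$ and $c-o$ is at most $62^\circ$. As $2\cos62^\circ>0.9$,
$$1-20\rho<\|x-c\|^2\le1+12\rho+t^2-0.9\,t\le1+12\rho-t/2.$$
Thus $t<64\rho$. ∎

### 4.2 From slides to solutions

Every $i\in\mathbb Z+\frac12$ satisfies $i\equiv\pm(k-\frac12)\pmod{2L}$ for exactly one sign and one $k\in[L]$. We call $k=\ell(i)$ the *label* of $i$. Let $M=\lfloor1/(80\sqrt\rho)\rfloor$. A *slide* is a vector $\xi\in[M]^L$. It defines
$$a_i=\pm80\rho\,\xi_{\ell(i)},$$
with the same sign as in the congruence. This sequence is odd and $2L$-periodic.

In the basis $e_1,e_2$, the reflections in the mirrors are
$$(\lambda,\mu)\mapsto(\mu+2kL,\ \lambda-2kL)\qquad\text{and}\qquad(\lambda,\mu)\mapsto(2kL-\mu,\ 2kL-\lambda),\qquad k\in\mathbb Z.$$
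Substituting $(i+a_j,\ j+a_i)$ shows that the map $s\mapsto c_s$ commutes with all of them. In particular it is well defined on $\mathbb T_L$, and a site on a mirror stays on that mirror.

The *label set* of $s_{ij}$ is $\{\ell(i),\ell(j)\}$. The point $c_s$ depends only on the entries of $\xi$ in the label set of $s$. Each pair of residues $(i,j)$ modulo $2L$ belongs to two sites of $\mathbb T_L$, so at most $16$ sites in $\Omega$ have the same label set. Every subset of $[L]$ of size one or two occurs as the label set of a site in $R_L$.

To a site $s\in\Omega$ and a slide $\xi$ we assign three disks:

- the *target* $B(c_s+7\rho\nu_s,\ \rho)$, where $\nu_s=0$ unless $s$ carries a spike;
- the two *holes* $B(c_s\pm w,\ 64\rho)$.

Targets are contained in $\Omega$, whereas the holes of a boundary site may stick out.

Consider these disks for all sites $s\in\Omega$ and all values of $\xi$ on the label set of $s$. They are *pairwise disjoint*. Indeed, the points $s$ and $s\pm w$, taken over all sites, have mutual distance at least $1$, and each disk lies within distance $1/20$ of its point. For a fixed site, two different values move $c_s$ by at least $80\sqrt3\rho>128\rho$.

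**Lemma 10.** *Let $I,J\subset\Omega$ be finite and let $\xi$ be a slide. If every target of $\xi$ contains a point of $J$ and no hole of $\xi$ contains a point of $I$, then the optimal value of the pCP is at most $1-\rho$.*

*Proof.* Open one facility $f_s\in J$ in each of the $p$ targets. Then $\|f_s-c_s\|\le8\rho$. In the periodic model the claim follows directly from Lemma 9.

In the planar model, first let $v\in I\cap R_L$. For a site $s\notin R_L$, the points $s\pm w$ have distance at least $1/2$ from $R_L$. So $v$ is not within $64\rho$ of any $c_s\pm w$, and by Lemma 9 it is within $1-10\rho$ of some $c_s$. If $s\notin R_L$, reflect $s$ in the one or two side lines of $R_L$ that separate it from $R_L$. This gives a site $s'\in R_L$ with $\|v-c_{s'}\|\le\|v-c_s\|$. Hence $v$ is within $1-2\rho$ of an open facility.

Now consider the spike at $s$. The point $c_s$ lies on the side through $s$, so the squared distance from the center of the target to the apex is at most
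$$(1-7\rho)^2+9\rho\le(1-2\rho)^2.$$
Thus $B(f_s,1-\rho)$ contains the apex. It also contains the base, and therefore the whole spike. ∎

## 5 Hardness of random instances

In Section 5.1 we embed a random graph into a random instance. Section 5.2 derives the consequences for exact algorithms. Section 5.3 gives an unconditional bound for algorithms that work with subsets of the customers.

### 5.1 Embedding a random graph

Let $\mathcal G(L,N,q)$ be the random $L$-partite graph with $N$ vertices in each part, in which every pair of vertices from different parts is joined independently with probability $q$.

**Theorem 11.** *There is a constant $C_3\geq1$ such that the following holds in both models. Let $K\ge1$, $q=e^{-C_3K^2}$ and $\log^2n\le N\le q(n/p)^{1/4}$. There is a randomized algorithm with running time $n^{O(1)}$ that receives an $L$-partite graph $G$ with parts of size $N$, and either fails or outputs a set $V_G$ of $n$ points of $\Omega$, such that:*

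*(i) if $G$ has a clique of size $L$ and the algorithm does not fail, then $z^*(V_G)\le1-4K\delta$;*

*(ii) if $G\sim\mathcal G(L,N,q)$, then the output has total variation distance $o(1)$ from the random instance.*

*Proof.* We use the disks of Section 4.2 with $\rho=4K\delta$. The assumptions imply $q\ge n^{-1/4}$, so $K=O(\sqrt{\log n})$ and $\rho=O(\varepsilon)\to0$. Let $W$ be the union of all targets and holes of all slides. Its area is $O(pM^2\rho^2)=O(p\rho)$.

For a label set $\Lambda$ and $x\in[M]^\Lambda$, the *block* $W_{\Lambda,x}$ is the union of the targets and holes of the sites with label set $\Lambda$ when the slide equals $x$ on $\Lambda$. The blocks partition $W$. Given a point set, call a block *good* if each of its targets contains a point and each of its holes is empty.

For a Poisson process of intensity $\delta^{-2}$ on $W$, the blocks are independent. A block with label set $\Lambda$ is good with a probability $q_\Lambda$ that satisfies
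$$\frac12\ge q_\Lambda\ge\Big(\big(1-e^{-\pi(4K)^2}\big)\,e^{-2\pi(256K)^2}\Big)^{16}=e^{-O(K^2)}.$$
Also $M=\Theta(K^{-1/2}(n/p)^{1/4})$. So we can choose $C_3$ such that
$$q_\Lambda\ge q\qquad\text{and}\qquad q_\Lambda M\ge2N\qquad\text{for all }\Lambda.$$

The algorithm builds a point set $Y\subset W$ and then completes it.

1. Sample the Poisson process on all blocks with one label. Fail if for some $k\in[L]$ fewer than $N$ of the blocks $W_{\{k\},x}$ are good. Otherwise identify the vertices of the $k$-th part of $G$ with the $N$ smallest values $x$ whose blocks are good.
2. Treat the blocks with $\Lambda=\{k,l\}$, $k\neq l$, and values $(x_k,x_l)$ independently. If $x_k$ or $x_l$ is not a vertex, sample the Poisson process on the block. If they are adjacent vertices, sample it conditioned on the block being good. If they are nonadjacent vertices, sample it conditioned on being good with probability $(q_\Lambda-q)/(1-q)$, and conditioned on not being good otherwise.
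3. Fail if $|Y\cap\Omega|>n$. Otherwise add $n-|Y\cap\Omega|$ independent uniform points of $\Omega\setminus W$ to $Y\cap\Omega$, and output all points in random order.

Conditional samples are obtained by rejection, and each trial succeeds with probability at least $n^{-1/4}$. The expected running time is therefore polynomial. We also let the algorithm fail when it exceeds a larger polynomial time limit, which has probability $o(1)$.

To prove (i), note that a clique of size $L$ has one vertex in each part and so defines a slide $\xi$. Its blocks with one label are good by Step 1, and its blocks with two labels are good by Step 2. Step 3 removes no point from a target and adds no point to a hole. Lemma 10 gives $z^*(V_G)\le1-\rho$.

To prove (ii), observe that Step 1 fails with probability at most $Le^{-N/4}=o(1)$ by the Chernoff bound. Condition on any outcome of Step 1 without failure. Different blocks in Step 2 use different pairs of vertices, so they are independent. A block that uses a pair of vertices is made good with probability
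$$q+(1-q)\frac{q_\Lambda-q}{1-q}=q_\Lambda,$$
so it has exactly the Poisson law. Hence $Y$ is within total variation distance $o(1)$ of a Poisson process on $W$.

Let $\omega=\operatorname{area}(W\cap\Omega)/\operatorname{area}(\Omega)=O(\rho)$. For the Poisson process, the number of points in $W\cap\Omega$ has law $\operatorname{Poisson}(n\omega)$. For the random instance it has law $\operatorname{Binomial}(n,\omega)$. Given this number, the output of Step 3 and the random instance have the same distribution. The two laws have total variation distance at most $\omega$ (Barbour and Hall, 1984), and $\omega\to0$. ∎

Together with Theorem 8, this converts lower bounds for the pCP into proofs that a graph has no large clique.

**Corollary 12.** *In the setting of Theorem 11 let $K\ge K_0$. Suppose that a bounding algorithm certifies the random instance up to $K\delta$ in time $\tau$ with probability at least $\beta$. Then there is a randomized test with running time $O(\tau)+n^{O(1)}$ that never accepts a graph with a clique of size $L$, and accepts $\mathcal G(L,N,q)$ with probability at least $\beta-o(1)$.*

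*Proof.* Compute $V_G$ and run the algorithm for $\tau$ steps. Accept if there was no failure and a bound $LB\ge1-3K\delta$ is returned. If $G$ has a clique of size $L$, then any returned bound satisfies $LB\le z^*(V_G)\le1-4K\delta$, so the test rejects.

On the random instance, Theorem 8 shows that the algorithm returns $LB\ge z^*-K\delta>1-2K\delta$ with probability at least $\beta-o(1)$. By Theorem 11(ii), the same holds for $V_G$ when $G\sim\mathcal G(L,N,q)$. ∎

### 5.2 Consequences for exact algorithms

We can now prove the main result.

**Theorem 13.** *Consider either model and fix constants $\gamma>0$ and $K'\ge0$.*

*(i) Assume the planted clique hypothesis. Let $L=L(n)$ be computable in time $n^{O(1)}$ and satisfy $L\ge\log n$ and $p\le n^{1/3-\gamma}$ for large $n$. Then no bounding algorithm certifies the random instance up to $K'\delta$ in polynomial time with probability bounded away from zero.*

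*(ii) Assume the strong hypothesis and let $L=\lceil\log n\rceil$. Then the same holds for time $n^{o(\sqrt p)}$.*

*In particular, no exact algorithm has polynomial expected running time on the random instance in case (i), or expected running time $n^{o(\sqrt p)}$ in case (ii).*

*Proof.* (i) Suppose that some algorithm succeeds with probability at least $\beta>0$ for all large $n$. Since $L\ge\log n$, the constant $K=\max\{K',\sqrt2C_2\}$ is at least $K_0$. Hence $q=e^{-C_3K^2}<\frac12$ is a constant. Put $N=\lfloor q(n/p)^{1/4}\rfloor$ and $m=LN$. For large $n$ the assumptions of Corollary 12 hold, and
$$n^{1/6}\le m\le n,\qquad N/L=\Theta\big(n^{1/4}p^{-3/4}\big)\ge c\,n^{3\gamma/4}$$
for some $c>0$ that does not depend on $n$. For $\kappa=\lceil m^{1/2-\gamma/4}\rceil$ it follows that
$$\kappa/L\ge\sqrt{N/L}\;n^{-\gamma/4}\ge\sqrt c\;n^{\gamma/8}.$$

Given a graph on $m$ vertices, find the smallest $n\le m^6$ with $L(n)N(n)=m$, and reject if there is none. Such an $n$ exists for infinitely many $m$, and it tends to infinity with $m$. Split the vertices into $L$ fixed parts of size $N$, delete the edges inside the parts, and apply the test of Corollary 12. This takes time polynomial in $m$.

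The graph $G(m,q)$ becomes $\mathcal G(L,N,q)$ and is accepted with probability at least $\beta-o(1)$. In $G(m,q,\kappa)$, the planted clique misses some part with probability at most $L(1-1/L)^\kappa=o(1)$. If it meets all parts, then a clique of size $L$ remains and the test rejects. This contradicts Hypothesis 3.

(ii) The same argument applies with $\gamma=1/6$. Here $\sqrt p=\Theta(\log n)$ and $n\le m^6$, so the test runs in time $m^{o(\log m)}$.

The statements on expected running time follow from Markov's inequality. ∎

Theorem 13 is close to the best possible in two respects. First, every planar instance can be solved in time $n^{O(\sqrt p)}$ (Agarwal and Procopiuc, 2002). So in case (ii), random instances of the planar model are as hard as worst-case instances up to a constant factor in the exponent. Second, one can check in polynomial time that $V$ is dense and then return $1-3\varepsilon$, returning $0$ otherwise. By (3), this certifies the random instance up to $O(\delta\sqrt{\log n})$ w.h.p.

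The theorem applies in particular to the B&C of Gaar and Sinnl (2022), strengthened by any valid inequalities. As long as each node is processed in polynomial time, the tree cannot have polynomial expected size on these instances.

Computational studies usually keep $p$ fixed while $n$ grows. In this regime the reduction leads to sparse random graphs.

**Theorem 14.** *There is a constant $C_4$ such that the following holds in both models for every fixed $L\ge5C_4$. Suppose that an exact algorithm solves the random instance in time $O(n^b)$ with probability at least $\beta$. Then there is a randomized test with running time $O(N^{5b+O(1)})$ that never accepts a graph with a clique of size $L$, and accepts $\mathcal G(L,N,N^{-C_4/L})$ with probability at least $\beta-o(1)$.*

*Proof.* Let $C_4=6C_2^2C_3$, $n=N^5$ and $K^2=6C_2^2(\log N)/L$. Then $q=e^{-C_3K^2}=N^{-C_4/L}\ge N^{-1/5}$. For large $N$ we have $K\ge K_0$ and $q(n/p)^{1/4}\ge N^{21/20}p^{-1/4}\ge N$. Corollary 12 gives the claim. ∎

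An exact algorithm with expected running time $f(p)n^{o(\sqrt p)}$ would thus exclude cliques of size $L$ in these graphs in time $f'(L)N^{o(L)}$ for some function $f'$. We know of no such algorithm. For Erdős–Rényi graphs of this order of density, regular resolution proofs are known to need length $N^{\Omega(L)}$ (Atserias et al., 2021).

### 5.3 Customers needed for proving optimality

Algorithms that generate customers stop with a set $\hat I\subseteq V$ for which the pCP with $I=\hat I$ and $J=V$ has optimal value $z^*(V)$. The slides show that such a set cannot be very small, however it is chosen.

**Theorem 15.** *There is a constant $c>0$ such that, in both models, w.h.p. every such set $\hat I$ has at least $c\,(n/(p\log n))^{1/4}$ elements.*

*Proof.* Let $\rho=\max\{\varepsilon,K_0\delta\}=\Theta(\varepsilon)$, so that $M=\Theta((n/(p\log n))^{1/4})$. W.h.p. $V$ is dense and $z^*(V)>1-\rho$. Then every target of every slide contains a point of $V$.

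The holes are pairwise disjoint, so a fixed customer lies in a hole of a uniformly random slide with probability at most $1/M$. If $|\hat I|<M$, some slide therefore has no customer of $\hat I$ in its holes. By Lemma 10, the optimal value for $\hat I$ is then at most $1-\rho<z^*(V)$. ∎

## 6 A region with easy random instances

We finally show that the shape of the boundary matters. Let $\Omega'$ be the union of the closed Voronoi hexagons of the $p=2L(L+1)$ sites in $R_L$. Like the polygon of the planar model, it differs from $R_L$ only within distance $1$ of the boundary, and it is covered by the same $p$ unit disks. However, its corners prevent the rows from sliding. In this section $L$ is fixed, and constants may depend on it.

**Lemma 16.** *There is a constant $C_L$ such that, for all sufficiently small $\eta>0$, every set $S\subset\Omega'$ of $p$ points that covers $\Omega'$ with radius $1+\eta$ has a point within distance $C_L\eta$ of each site in $R_L$.*

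*Proof.* Regard $\Omega'$ as a subset of $\mathbb T_{L+3}$. Let $Z$ consist of $S$ and all sites of this torus outside $R_L$. Then $Z$ has at most $8(L+3)^2$ points and covers the torus with radius $1+\eta$. So Lemma 4 applies as $\eta\to0$.

We go through the sites $s\in R_L$ from left to right and show that $Z$ has a point within $O(\eta)$ of $s$. Such a point necessarily belongs to $S$. Each of the three left neighbors $s+e_2$, $s+e_2-e_1$ and $s-e_1$ is outside $R_L$ or has already been treated. So there are $u_1,u_2,u_3\in Z$ within $O(\eta)$ of them.

The six neighbors of $u_2$ in the triangulation form an almost regular hexagon. Every point at distance $\sqrt3+o(1)$ from $u_2$ is within distance $1$ of one of them. Since the points of $Z$ are separated, $u_1$ and $u_3$ are neighbors of $u_2$. The neighbor $u$ between them satisfies $u=s+o(1)$.

By Lemma 4, the triangles $uu_1u_2$ and $uu_2u_3$ have area $A_0+O(\eta)$. So do $su_1u_2$ and $su_2u_3$. Observation 5 gives $\|u-s\|=O(\eta)$. There are only $p$ steps, so the constants stay bounded. ∎

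**Theorem 17.** *For fixed $L$ there is an exact algorithm that w.h.p. solves the pCP on $n$ independent uniform points of $\Omega'$ in time $n(\log n)^{O(p)}$.*

*Proof.* Define $\delta$ and $\varepsilon$ for $\Omega'$ as in Section 2.1. Lemma 1 holds with the same proof. Using the Voronoi diagram of $V$, check in time $O(n\log n)$ that $V$ is a dense subset of $\Omega'$. If it is not, or if $n$ is too small for Lemma 16 to apply with $\eta=2\varepsilon$, use complete enumeration.

Otherwise $z^*(V)\le1+\varepsilon$, so an optimal solution covers $\Omega'$ with radius $1+2\varepsilon$. By Lemma 16 it consists of one point from each of the $p$ disjoint sets $V\cap B(s,2C_L\varepsilon)$. By the Chernoff bound, w.h.p. each of these sets has $O(\log n)$ points. We evaluate all $(\log n)^{O(p)}$ combinations in time $O(n)$ each. ∎

## 7 Conclusions

We have shown that uniformly random planar points can make the pCP hard for every exact algorithm, assuming the planted clique hypothesis. The region, its optimal covering and a solution within $O(\delta\sqrt{\log n})$ of the optimum are all known in advance. The difficulty lies in proving that no way of sliding the rows fits the gaps of the sample unusually well. Additional valid inequalities may well help in practice, but they cannot yield polynomial running time on these instances. Theorems 14 and 17 also identify an instance characteristic that separates two very similar regions, namely whether the optimal covering is flexible or rigid.

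The results have limits. They are asymptotic, with large constants, and make no prediction for a particular benchmark instance. They concern algorithms whose lower bounds are always valid, so they do not rule out a heuristic that usually finds an optimal solution without proving it. They also need the planted clique hypothesis for a small constant edge probability, and we do not know whether probability $\frac12$ suffices.

The main open case is the square with its ordinary boundary, whose optimal coverings are unknown for large $p$. It would also be interesting to treat $p\ge n^{1/3}$, and to test whether branching on the positions of whole rows improves B&C algorithms on dense instances.

## References

Agarwal, P.K., Procopiuc, C.M., 2002. Exact and approximation algorithms for clustering. *Algorithmica* 33, 201–226.

Ahn, S., Cooper, C., Cornuéjols, G., Frieze, A., 1988. Probabilistic analysis of a relaxation for the $k$-median problem. *Mathematics of Operations Research* 13, 1–31.

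Ales, Z., Duran-Mateluna, C., Elloumi, S., 2024. A rounding and clustering-based exact algorithm for the $p$-center problem. arXiv:2411.19724.

Atserias, A., Bonacina, I., de Rezende, S.F., Lauria, M., Nordström, J., Razborov, A., 2021. Clique is hard on average for regular resolution. *Journal of the ACM* 68(4).

Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95, 473–480.

Blank, L., Bringmann, K., Chalermsook, P., Karthik C. S., Kolbe, B., Le, H., van Wordragen, G., 2026. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265.

Chen, D., Chen, R., 2009. New relaxation-based algorithms for the optimal solution of the continuous and discrete $p$-center problems. *Computers & Operations Research* 36, 1646–1655.

Chitnis, R., Saurabh, N., 2022. Tight lower bounds for approximate & exact $k$-center in $\mathbb R^d$. arXiv:2203.08328.

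Contardo, C., Iori, M., Kramer, R., 2019. A scalable exact algorithm for the vertex $p$-center problem. *Computers & Operations Research* 103, 211–220.

Elloumi, S., Labbé, M., Pochet, Y., 2004. A new formulation and resolution method for the $p$-center problem. *INFORMS Journal on Computing* 16, 84–94.

Feige, U., 2002. Relations between average case complexity and approximation complexity. *Proceedings of STOC 2002*, 534–543.

Fejes Tóth, L., 1953. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer.

Frieze, A., Pegden, W., 2016. Scalefree hardness of average-case Euclidean TSP approximation. arXiv:1604.04549.

Gaar, E., Sinnl, M., 2022. A scaleable projection-based branch-and-cut algorithm for the $p$-center problem. *European Journal of Operational Research* 303, 78–98. arXiv:2108.07045.

Hajek, B., Wu, Y., Xu, J., 2015. Computational lower bounds for community detection on random graphs. *Proceedings of COLT 2015*. arXiv:1406.6625.

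Kershner, R., 1939. The number of circles covering a set. *American Journal of Mathematics* 61, 665–671.

Manurangsi, P., Rubinstein, A., Schramm, T., 2021. The strongish planted clique hypothesis and its consequences. *Proceedings of ITCS 2021*.

Marx, D., 2005. Efficient approximation schemes for geometric problems? *Proceedings of ESA 2005*, 448–459.

Marx, D., Pilipczuk, M., 2015. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476.

Souslov, A., Liu, A.J., Lubensky, T.C., 2009. Elasticity and response in nearly isostatic periodic lattices. *Physical Review Letters* 103, 205503.

Wang, T., Berthet, Q., Plan, Y., 2016. Average-case hardness of RIP certification. *Advances in Neural Information Processing Systems* 29.

Zemel, E., 1985. Probabilistic analysis of geometric location problems. *SIAM Journal on Algebraic and Discrete Methods* 6, 189–200.
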